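# Quickest Change Detection with One Diffusion Draw: Sharp Delay Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-integrated score CUSUM (DI-SCUSUM) replaces the log-likelihood ratio by an unbiased estimate built from one random diffusion time and one noise vector per observation. We ask how close this rule can come to likelihood-ratio CUSUM when both the distributions and the time density are chosen in its favor. We prove that its first-order delay, at a matched false-alarm level, is always at least twice that of CUSUM. The factor is at least four for symmetric changes, including every Gaussian mean shift, and the lower bound tends to four for weak changes. For a change with large Kullback–Leibler (KL) divergence $K$, the factor is at least $\log K-\log\log\log K-1$. These bounds hold in every dimension and for every time density. The constants two and four are sharp, and the third bound is sharp up to an additive constant. The main tool is a heat-flow inequality that bounds the exponential moment of the increment from below by a Rényi divergence.

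## 1 Introduction

In quickest change detection, a monitor must react soon after a stream changes distribution while rarely raising a false alarm. For known distributions with KL divergence $K$, CUSUM achieves the optimal first-order delay $(\log\gamma)/K$ at average run length $\gamma$ (Page, 1954; Lorden, 1971). Adibi et al. (2026) obtain the same post-change drift $K$ from Hyvärinen scores alone. Their Algorithm 1, DI-SCUSUM, perturbs each observation at a random diffusion time and accumulates an importance-weighted score difference. Its delay is $(\log\gamma)/(\lambda_\star K)$ to first order, where $\lambda_\star$ is a Cramér root that their analysis leaves undetermined.

**Related Work.** Single-scale score CUSUM is due to Wu et al. (2023) and builds on Hyvärinen (2005). The role of the Cramér root for mismatched increments is classical (Siegmund, 1985); Cooper and Meyn (2024) and Itkin (2026) give recent treatments. Applied to DI-SCUSUM, this theory gives $\lambda_\star\le1$ with no uniform gap. When the diffusion integral is computed exactly, it recovers log-likelihoods (Song et al., 2021; Kong et al., 2023) and yields efficient parameter estimates (Chewi et al., 2025). When it is sampled, Song et al. (2021) and Adibi et al. (2026) reduce its variance by tuning the time density. We know of no earlier bound, uniform over models, on what such tuning can achieve. This leaves a basic question: is there any pair of distributions, with any time density, for which one draw nearly matches CUSUM?

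We show that there is none, and we determine the smallest possible loss. The proof borrows two ideas. One is the de Bruijn identity for general divergences (Valero Toranzo et al., 2018; Klartag and Ordentlich, 2024). The other is the device, due to Gross (1975), of varying an exponent along a semigroup. Here the detector's own time density sets the speed of the exponent.

**Contributions.** We establish: (1) A Rényi lower bound on the exponential moment of the increment, giving a universal delay factor of two. (2) A factor of four for symmetric changes and in the weak-change limit, and a logarithmic factor for strong changes. (3) Constructions matching all three bounds. (4) Limits on two proposed remedies, namely minimizing the second moment and averaging independent draws.

## 2 Methodology

### 2.1 Change Model and Gaussian Smoothing

Let $\widehat P\ne\widehat Q$ be compactly supported distributions on $\mathbb R^d$, and let $\Sigma\succ0$. For $t\ge0$, put $\Sigma_t=\Sigma+2tI_d$ and

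$$P_t=\widehat P*\mathcal N(0,\Sigma_t),\qquad Q_t=\widehat Q*\mathcal N(0,\Sigma_t),\qquad \ell_t=\log(q_t/p_t),$$

where $p_t,q_t$ are the densities. Write $P=P_0$, $Q=Q_0$ and $K=\operatorname{KL}(Q\|P)$. The observations $X_n$ are independent, with law $P$ for $n<\nu$ and law $Q$ for $n\ge\nu$.

Point masses $\widehat P,\widehat Q$ give the Gaussian model of Adibi et al. Empirical measures with $\Sigma=2\varepsilon I_d$ give their plug-in model. In that case $X_n$ denotes the raw observation plus the base noise, which merely splits their perturbation into two independent steps.

We evaluate an alarm time $T$ by

$$\operatorname{ARL}(T)=\mathbb E_\infty[T],\qquad \operatorname{CADD}(T)=\sup_{\nu\ge1}\mathbb E_\nu[T-\nu+1\mid T\ge\nu].$$

### 2.2 The One-Draw Stopping Rule

With the Hyvärinen score $S_H(y;p)=\frac12|\nabla\log p(y)|^2+\Delta\log p(y)$, define

$$G_t(y)=2\{S_H(y;p_t)-S_H(y;q_t)\}.$$

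Fix a positive probability density $f$ on $[0,\infty)$. For each observation, independently draw $t_n\sim f$ and $W_n\sim\mathcal N(0,I_d)$, and set

$$U_n=\frac{G_{t_n}(X_n+\sqrt{2t_n}\,W_n)}{f(t_n)},\qquad Z_n=\max\{0,Z_{n-1}+U_n\},\qquad Z_0=0.$$

The alarm time is $T_\tau=\inf\{n:Z_n\ge\tau\}$. This is DI-SCUSUM with its multiplier absorbed into the threshold. Let

$$M(\lambda)=\mathbb E_\infty e^{\lambda U_1},\qquad \lambda_\star=\sup\{\lambda\ge0:M(\lambda)\le1\},\qquad \rho=1/\lambda_\star.$$

These definitions apply even when no positive Cramér root exists, and $\rho=\infty$ is allowed.

### 2.3 Sequential Lower Bounds

Let $H(\alpha,t)=\mathbb E_{P_t}e^{\alpha\ell_t}$. The Rényi divergence is $D_\alpha(Q_t\|P_t)=(\alpha-1)^{-1}\log H(\alpha,t)$, with $D_1=\operatorname{KL}$. We first compute the mean score evidence under each geometric mixture of the two models.

**Lemma 1 (Tilted de Bruijn identity).** *For $\alpha\ge0$, define*

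$$F(\alpha,t)=\mathbb E_{P_t}\int_0^{\ell_t}(1+e^{\ell_t-s})e^{\alpha s}\,ds=\frac{2\alpha-1}{\alpha(\alpha-1)}\{H(\alpha,t)-1\},$$

*where the last expression is extended by continuity at $\alpha=0,1$. Then*

$$\mathbb E_{P_t}[e^{\alpha\ell_t}G_t]=(2\alpha-1)\,\mathbb E_{P_t}[e^{\alpha\ell_t}|\nabla\ell_t|^2]=-\partial_tF(\alpha,t).\tag{1}$$

The proof is in Appendix A.2. Integrating the cases $\alpha=0$ and $\alpha=1$ recovers the known drifts $\mathbb E_\infty U_1=-\operatorname{KL}(P\|Q)$ and $\mathbb E_1U_1=K$.

The next lemma is standard when a Cramér root exists. Appendix A.3 proves it for every $f$.

**Lemma 2 (Delay factor).** *As $\tau\to\infty$,*

$$\frac{\operatorname{CADD}(T_\tau)}{\log\operatorname{ARL}(T_\tau)}\longrightarrow\frac{\rho}{K}.$$

For CUSUM with increments $\ell_0(X_n)$, the limit is $1/K$. Thus $\rho$ is the ratio of the two first-order delays at a matched false-alarm level.

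**Theorem 1 (Universal factor of two).** *For every pair $(P,Q)$, every $f$ and every $\lambda>0$,*

$$\log M(\lambda)\ge(2\lambda-1)\,D_\lambda(Q\|P).\tag{2}$$

*Consequently, $\rho\ge2$.*

For the exact log-likelihood ratio, the log-moment is $(\lambda-1)D_\lambda(Q\|P)$. Sampling therefore adds at least $\lambda D_\lambda(Q\|P)$.

The constant has a short explanation. The mean in (1) becomes positive once $\alpha>1/2$. The proof, in Appendix A.4, raises the order according to $\dot\alpha=\alpha^2f/\lambda$. This lowers $1/\alpha$ by exactly $1/\lambda$ in total, whatever $f$ is. If $\lambda>1/2$, the order can start above $1/2$ and remain finite, which forces $M(\lambda)>1$.

For two broad classes of changes, the loss is larger.

**Theorem 2 (Factor of four).** *For every $f$, the following hold.*

*(a) If $q_0\ge\kappa p_0$ for some $\kappa\in[0,1)$, then $\rho\ge2(1+\kappa)$.*

*(b) Let $\rho'$ be the delay factor for the reverse change, from $Q$ to $P$, with the same $f$. Then $\max\{\rho,\rho'\}\ge4$. In particular, $\rho\ge4$ whenever an isometry of $\mathbb R^d$ exchanges $P$ and $Q$.*

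Appendix A.5 contains the proof. By (a), a change that affects only a fraction $\eta$ of the observations has $\rho\ge4-2\eta$. Part (b) covers every Gaussian mean shift, whatever its size and covariance.

The loss also grows with the strength of the change.

**Theorem 3 (Strong changes).** *If $K\ge e^e$, then for every $f$,*

$$\rho\ge\log K-\log\log\log K-1.$$

The proof is in Appendix A.6.

### 2.4 Time-Density Selection and Averaging

Adibi et al. propose the density $f^\star(t)\propto(\mathbb E_{Q_t}G_t^2)^{1/2}$, which minimizes the post-change second moment. Delay depends instead on a pre-change exponential moment, and the two criteria can be far apart.

**Proposition 1 (Second-moment-optimal sampling).** *Let $P=\mathcal N(0,1)$ and $Q=\mathcal N(\sqrt{2K},1)$ with $K\ge1$. Under $f^\star$, the information rate satisfies*

$$K/\rho\le3+\sqrt{3\log(4K)}.$$

The best density for this pair has rate $(1+o(1))K/\log K$, by Theorem 3 and Theorem 4(c) below. Appendix A.10 proves the proposition.

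A second remedy averages $m$ independent time–noise draws applied to the same $X_n$. Let $\rho_m$ be the delay factor of the averaged increment.

**Proposition 2 (Independent draws).** *For every $f$, we have $\rho_m\ge\rho/m$. For fixed $m$, as $\sup_x|\ell_0(x)|\to0$,*

$$\rho_m\ge1+\frac3m-o(1),$$

*uniformly over the dimension, the distributions and $f$.*

The proof is in Appendix A.7. Keeping $\rho_m$ bounded as $K\to\infty$ therefore requires $\Omega(\log K)$ draws per observation. In the weak-change limit, coming within 10% of CUSUM requires at least 30.

## 3 Sharpness of the Delay Bounds

Each lower bound is approached already in dimension one, with reference sets containing only two distinct points.

**Theorem 4 (Matching constructions).**

*(a) Fix $\beta>2$. Let $Q=\mathcal N(0,1)$ and*

$$P=(1-1/N)\,\mathcal N(0,1)+(1/N)\,\mathcal N(b,1),\qquad b^2=2e^\beta\log(N-1).$$

*There are time densities for which $\limsup_{N\to\infty}\rho\le\beta$.*

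*(b) Let $\widehat P,\widehat Q$ have different means, let $\Sigma=2\varepsilon I_d$, and take $f(t)=\frac12\sqrt\varepsilon\,(\varepsilon+t)^{-3/2}$. As $\varepsilon\to\infty$, we have $\rho\to4$ and $\rho_m\to1+3/m$.*

*(c) Let $P=\mathcal N(0,1)$ and $Q=\mathcal N(\sqrt{2K},1)$. For all sufficiently large $K$, some $f$ gives*

$$\rho\le\log K-\log\log\log K+3.$$

Appendices A.8–A.10 prove the three parts. The infimum of $\rho$ over pairs and time densities is therefore exactly **2**. Over symmetric pairs it is exactly **4**. Over pairs with divergence $K$, it is $\log K-\log\log\log K+O(1)$.

Part (b) also shows that Theorem 2(a) and Proposition 2 are sharp in the weak-change limit: let $\widehat P$ and $\widehat Q$ put nearly equal weights on the same two points. Part (a) shows that the factor four fails without a hypothesis such as those in Theorem 2.

**Remark 1 (Coupled draws).** Independence of the draws is essential. For the pair in (c), $G_t(y)=2\ell_0(y)/(1+2t)^2$ is affine in $y$. Averaging over the antithetic pair $\pm W$ with $f(t)=2/(1+2t)^2$ returns $\ell_0(X)$ exactly. Two coupled evaluations thus match CUSUM on this pair, while two independent draws are at least twice as slow.

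## 4 Anisotropic Gaussian Diagnostic

**Setup.** We apply the bounds analytically to the simulation model of Adibi et al., with mean shift $(0.1,10)^\top$ and $\Sigma=\operatorname{diag}(0.1,10)$.

**Results.** The first-order delay is $\log\gamma$ divided by the rate below. The first two rows are from their paper. The last two follow from Theorem 2(b) and Proposition 2.

| Increment | Information rate |
|---|---|
| Log-likelihood ratio or exact diffusion integral | $5.05$ |
| Single-scale score difference at $t=0$ | $0.198$ |
| One draw, any time density | at most $1.2625$ |
| Two independent draws, any time density | at most $2.525$ |

**Comparison Scope.** Their experiments use quadrature with averaged or antithetic noise, so they do not conflict with these bounds. Our results show that the reported agreement with CUSUM cannot extend to the one-draw rule as $\gamma\to\infty$. We do not treat time densities that depend on the data. We also do not determine the best constant for intermediate $\kappa$, or for $m\ge2$ outside the weak-change limit.

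### AI use statement

This paper, including its proofs, was written by an AI system. No numerical experiments were run.

# Supplementary Materials

## A Proofs

### A.1 Regularity

The density $p_t(y)$ equals the $\mathcal N(0,\Sigma_t)$ density multiplied by

$$\int\exp\!\big(x^\top\Sigma_t^{-1}y-\tfrac12x^\top\Sigma_t^{-1}x\big)\,\widehat P(dx).$$

Let $k_P$ and $\Omega_P$ be the mean and covariance of $\widehat P$ reweighted by this integrand. Both are bounded uniformly in $(t,y)$, and

$$\nabla\log p_t=\Sigma_t^{-1}(k_P-y),\qquad\nabla^2\log p_t=\Sigma_t^{-1}\Omega_P\Sigma_t^{-1}-\Sigma_t^{-1}.\tag{3}$$

The same formulas hold for $q_t$. Hence $\nabla\ell_t$ and $\Delta\ell_t$ are bounded, and

$$|\ell_t(y)|\le C\frac{1+|y|}{1+t},\qquad|G_t(y)|\le C\frac{1+|y|}{(1+t)^2}.$$

Gaussian tails therefore justify the differentiations and integrations by parts below.

Under either $P_t$ or $Q_t$, we can realize $|Y|\le C\sqrt{1+t}\,(1+|\xi|)$ with $\xi$ standard Gaussian. Thus $\mathbb E|G_t|=O((1+t)^{-3/2})$, so $U_1$ is integrable in both regimes. Also $|\ell_t(Y)|\le C(1+|\xi|)/\sqrt{1+t}$. Dominated convergence then gives $F(\alpha,t)\to0$ and $D_\alpha(Q_t\|P_t)\to0$ as $t\to\infty$, uniformly for bounded $\alpha\ge0$.

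### A.2 Proof of Lemma 1

The definition of $G_t$ and the heat equations give

$$p_tG_t=-2\operatorname{div}(p_t\nabla\ell_t)-p_t|\nabla\ell_t|^2,\qquad(\partial_t+\Delta)\ell_t=-G_t.$$

Integrating the first identity against $\phi(\ell_t)$ yields

$$\mathbb E_{P_t}[\phi(\ell_t)G_t]=\mathbb E_{P_t}[(2\phi'-\phi)(\ell_t)|\nabla\ell_t|^2].$$

The choice $\phi(u)=e^{\alpha u}$ proves the first equality in (1). The second identity, followed by the choice $\phi=\Theta'$, gives

$$\frac d{dt}\mathbb E_{P_t}\Theta(\ell_t)=\mathbb E_{P_t}[\Theta''(\ell_t)|\nabla\ell_t|^2-\Theta'(\ell_t)G_t]=-\mathbb E_{P_t}[(\Theta''-\Theta')(\ell_t)|\nabla\ell_t|^2].$$

For $\Theta(u)=\int_0^u(1+e^{u-s})e^{\alpha s}ds$, we have $\Theta''-\Theta'=(2\alpha-1)e^{\alpha u}$, which proves the second equality. The closed form of $F$ follows by evaluating the integral and using $\mathbb E_{P_t}e^{\ell_t}=1$. ∎

### A.3 Proof of Lemma 2

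Let $S_n=\sum_{k\le n}U_k$. The recursion is monotone in its starting state, so $\operatorname{CADD}=\mathbb E_1T_\tau$. After the change, $Z_n/n\to K$ almost surely, and hence $T_\tau/\tau\to1/K$. Fatou's lemma gives $\liminf\mathbb E_1T_\tau/\tau\ge1/K$.

Conversely, $T_\tau$ is at most the first time $S_n$ reaches $\tau$. For integrable i.i.d. increments with mean $K>0$, that time has mean $(1+o(1))\tau/K$ (Gut, 2009, Chapter 3). It remains to show that $\tau^{-1}\log\operatorname{ARL}\to\lambda_\star$.

If $0<\lambda<\lambda_\star$, then $M(\lambda)\le1$ by convexity. Put $R_n=\sum_{k\le n}e^{\lambda(S_n-S_{k-1})}$. Under no change, $R_n-n$ is a supermartingale, and $R_{T_\tau}\ge e^{\lambda\tau}$. Optional stopping gives $\operatorname{ARL}\ge e^{\lambda\tau}$.

If $\lambda>\lambda_\star$, choose $B$ such that $\mathbb E_\infty e^{\lambda\min(U_1,B)}>1$. The truncated increment has negative mean, so it has a Cramér root $\lambda'\in(0,\lambda)$. After exponential tilting by $\lambda'$, it has positive drift. For large $\tau$, the tilted walk reaches $\tau$ within some $n=O(\tau)$ steps with probability at least $1/2$, overshooting by at most $B$. Undoing the tilt, each block of $n$ observations forces an alarm with probability at least $\frac12e^{-\lambda'(\tau+B)}$. The blocks are independent, so $\operatorname{ARL}\le2ne^{\lambda'(\tau+B)}$. ∎

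### A.4 Proof of Theorem 1

Fix $0<\alpha_0<\lambda$ and define

$$\frac1{\alpha(t)}=\frac1{\alpha_0}-\frac1\lambda\int_0^tf(u)\,du.$$

Then $\alpha$ is bounded and absolutely continuous, with $\lambda\dot\alpha=\alpha^2f$ almost everywhere. Put

$$V(\alpha,t)=\frac{\log H(\alpha,t)}{\alpha}+D_\alpha(Q_t\|P_t)=\Big(2-\frac1\alpha\Big)D_\alpha(Q_t\|P_t).$$

Let $R$ have density $p_te^{\alpha\ell_t}/H$. By Lemma 1,

$$\mathbb E_RG_t=-\partial_tF/H=-\partial_tV.$$

Rényi divergence is nondecreasing in its order (van Erven and Harremoës, 2014), so

$$\operatorname{KL}(R\|P_t)=\alpha\,\partial_\alpha\log H-\log H=\alpha^2\,\partial_\alpha\frac{\log H}{\alpha}\le\alpha^2\,\partial_\alpha V.$$

Jensen's inequality gives $\log\mathbb E_{P_t}e^g\ge\mathbb E_Rg-\operatorname{KL}(R\|P_t)$. Taking $g=\lambda G_t/f(t)$ and $\alpha=\alpha(t)$,

$$f(t)\log\mathbb E_{P_t}e^{\lambda G_t/f(t)}\ge-\lambda\,\partial_tV-\lambda\dot\alpha\,\partial_\alpha V=-\lambda\frac d{dt}V(\alpha(t),t).$$

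The left side is at least the integrable function $\lambda\mathbb E_{P_t}G_t$, so its integral is well defined. Since $V(\alpha(t),t)\to0$, a second use of Jensen's inequality yields

$$\log M(\lambda)\ge\int_0^\infty f(t)\log\mathbb E_{P_t}e^{\lambda G_t/f(t)}\,dt\ge\lambda V(\alpha_0,0).$$

Letting $\alpha_0\uparrow\lambda$ proves (2). Because $P\ne Q$, its right side is positive for every $\lambda>1/2$. ∎

### A.5 Proof of Theorem 2

Let $\Psi(\phi)=\phi\log\phi-\phi+1$. The tangent to the exponential at $\log\phi$ gives

$$e^x-1\ge\phi x-\Psi(\phi)\qquad(\phi>0).\tag{4}$$

Define

$$J_0=\mathbb E_{P_t}\int_0^{\ell_t}se^{\alpha s}ds,\qquad J_1=\mathbb E_{P_t}\int_0^{\ell_t}se^{\alpha s}e^{\ell_t-s}ds.$$

Then $\partial_\alpha F=J_0+J_1$ and $\mathbb E_{P_t}\Psi(e^{\alpha\ell_t})=\alpha^2J_0$.

For $c>0$ and $0<\alpha_0<c\lambda$, let $1/\alpha(t)=1/\alpha_0-(c\lambda)^{-1}\int_0^tf$. This path is bounded and increasing, and $\alpha^2f=c\lambda\dot\alpha$. Apply (4) with $\phi=e^{\alpha(t)\ell_t}$ and use Lemma 1:

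$$\begin{aligned}
f(t)\big(\mathbb E_{P_t}e^{\lambda G_t/f(t)}-1\big)&\ge-\lambda\,\partial_tF-c\lambda\dot\alpha J_0\\
&=-\lambda\frac d{dt}F(\alpha(t),t)+\lambda\dot\alpha\{J_1-(c-1)J_0\}.
\end{aligned}\tag{5}$$

*Part (a).* Convolution preserves the inequality $q_t\ge\kappa p_t$. For $s$ between $0$ and $\ell_t$, we therefore have $e^{\ell_t-s}\ge\min\{1,e^{\ell_t}\}\ge\kappa$. The oriented measure $s\,ds$ on this interval is nonnegative, so $J_1\ge\kappa J_0$. Take $c=1+\kappa$, integrate (5), and let $\alpha_0\uparrow c\lambda$:

$$M(\lambda)\ge1+\lambda F((1+\kappa)\lambda,0).\tag{6}$$

By Jensen's inequality, $F(\alpha,0)>0$ for $\alpha>1/2$. Hence $\lambda_\star\le1/(2+2\kappa)$.

*Part (b).* Let $\lambda>1/4$, $c=2$ and $\alpha_0\in(1/2,2\lambda)$. Primes denote quantities for the reverse change, whose log-likelihood ratio is $-\ell_t$. Changing measure and substituting $s\mapsto-s$ gives

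$$J_1'-J_0'=-\mathbb E_{P_t}\int_0^{\ell_t}se^{(1-\alpha)s}(e^{\ell_t-s}-1)\,ds.$$

Consequently,

$$(J_1-J_0)+(J_1'-J_0')=\mathbb E_{P_t}\int_0^{\ell_t}s\big(e^{\alpha s}-e^{(1-\alpha)s}\big)(e^{\ell_t-s}-1)\,ds.$$

This is nonnegative: $s(e^{\alpha s}-e^{(1-\alpha)s})\ge0$ for $\alpha\ge1/2$, and $e^{\ell_t-s}-1$ has the sign of $\ell_t$. Adding (5) for the two directions and integrating yields

$$M(\lambda)+M'(\lambda)\ge2+\lambda\{F(\alpha_0,0)+F'(\alpha_0,0)\}>2.$$

By convexity, $\min\{\lambda_\star,\lambda_\star'\}\le\lambda$, and we let $\lambda\downarrow1/4$. Isometries preserve the heat flow and the Hyvärinen score, so an isometry exchanging $P$ and $Q$ forces $M=M'$. ∎

### A.6 Proof of Theorem 3

Put $\mu=\log K$, $r=\log\mu\ge1$ and $K_t=\operatorname{KL}(Q_t\|P_t)=F(1,t)$. Apply (4) with

$$\phi=c_te^{\ell_t},\qquad c_t=\frac{\mu}{K_t+r}.$$

Since $\log c_t\le r$,

$$\mathbb E_{P_t}\Psi(\phi)=c_t(K_t+\log c_t)-c_t+1\le\mu+1.$$

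Lemma 1 gives $\mathbb E_{P_t}[\phi G_t]=-c_t\dot K_t$, whose integral over $t$ is $\mu\log(1+K/r)$. Hence

$$M(\lambda)-1\ge\lambda\mu\log(K/r)-(\mu+1).$$

Because $0<\log(K/r)\le\mu$, it follows that

$$\rho\ge\frac{\mu}{\mu+1}\log(K/r)\ge\log(K/r)-1.\qquad∎$$

### A.7 Proof of Proposition 2

Put $\theta=\lambda/m$ and $h(x)=\mathbb E[e^{\theta U_1}\mid X_1=x]$. The averaged increment has exponential moment $\mathbb E_Ph^m\ge M(\theta)^m$, which proves $\rho_m\ge\rho/m$.

For the second claim, Theorem 2(a) covers $m=1$. Fix $m\ge2$ and $m/(m+3)<\lambda\le1$. Suppose $|\ell_0|\le\eta$, so that $|\ell_t|\le\eta$ for all $t$, and let $c=1+e^{-\eta}$. Then

$$\mathbb E_Ph\ge1+\theta F(c\theta,0),\qquad\mathbb E_Qh\ge1+\theta F(1+c\theta,0).$$

The first bound is (6). For the second, repeat (5) under $Q_t$ with $\phi=e^{(\alpha-1)\ell_t}$, $\dot\alpha=(\alpha-1)^2f/(c\theta)$ and $\alpha_0\uparrow1+c\theta$. Now $\mathbb E_{Q_t}\Psi(\phi)=(\alpha-1)^2J_1$. The remainder is $\theta\dot\alpha(J_0-e^{-\eta}J_1)$, which is nonnegative because $e^{\ell_t-s}\le e^\eta$.

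Let $\chi=\frac12\mathbb E_P(e^{\ell_0}-1)^2$, $\omega=(m-1)\theta\in(0,1)$ and $u=1-\omega+\omega e^{\ell_0}$. Taylor expansion in $e^{\ell_0}-1$ gives

$$F(\alpha,0)=(2\alpha-1+O(\eta))\chi,\qquad\mathbb E_Pu^{m/(m-1)}=1+(m\theta^2+O(\eta))\chi,$$

for $0\le\alpha\le2$, with constants depending only on $m$ and $\lambda$. Thus

$$\mathbb E_P[uh]=(1-\omega)\mathbb E_Ph+\omega\mathbb E_Qh\ge1+\theta\{4\theta-1+2\omega+O(\eta)\}\chi.$$

Young's inequality $h^m\ge muh-(m-1)u^{m/(m-1)}$ now yields

$$\mathbb E_Ph^m-1\ge m\theta\{(m+3)\theta-1+O(\eta)\}\chi.$$

This is positive once $\eta$ is small in terms of $m$ and $\lambda$, and then $\rho_m\ge1/\lambda$. ∎

### A.8 Proof of Theorem 4(a)

We first record a change of time variable. Let $s=s(t)$ be smooth with $s'<0$, and put $\Gamma_s=G_t/|s'(t)|$. For a positive weight $g(s)$ with finite integral $\bar g$, choose $f=g(s)|s'|/\bar g$. Then $U_1/\bar g=\Gamma_s/g(s)$, so

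$$\int g(s)\big(\mathbb E_\infty e^{\Gamma_s/g(s)}-1\big)\,ds\le0\quad\Longrightarrow\quad\rho\le\bar g.\tag{7}$$

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Set

$$a=\log(N-1),\quad v=1+2t,\quad s=\frac{b^2}{v},\quad w=\frac{y-b}{\sqrt v},\quad w_s=\frac{a-s/2}{\sqrt s}.$$

Under $P_t$, the posterior weight of the component at $b$ is $\pi=1/(1+e^{-z})$, where $z=\sqrt s\,(w-w_s)$. Direct substitution in (3) gives

$$\Gamma_s=-\frac{\pi w}{\sqrt s}-\frac{\pi^2}2,\qquad p_t(y)\,dy=\frac{\varphi(w)}{N\pi}\,dw.$$

Put $s_0=2a-a^{3/4}$. Choose $g(s)=1/(a\sqrt s)$ on $(0,s_0)$ and $g(s)=1/s$ on $[s_0,b^2]$. Then $\bar g\to\beta$. By (7), it suffices to show that

$$\limsup_{a\to\infty}\int_0^{b^2}\mathcal C(s)\,ds\le2-\beta,\qquad\mathcal C(s)=g(s)\int\frac{e^{\Gamma_s/g(s)}-1}{\pi}\varphi(w)\,dw.$$

*The range $s<s_0$.* Here $w_s\ge a^{1/4}/3$, and $\pi\le e^{-a^{3/4}/4}$ whenever $w\le w_s/2$. The exponent $\Gamma_s/g=-a\pi(w+\sqrt s\,\pi/2)$ can be positive only for $w<0$, so it is at most $|w|$ for large $a$. Using $e^x-1\le x+x^2e^{\max(x,0)}$ and $\mathbb E_\infty\Gamma_s\le0$,

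$$\mathcal C(s)\le g(s)\,a^2\int\pi\,(|w|+\sqrt a)^2e^{|w|}\varphi(w)\,dw.$$

Splitting the integral at $w_s/2$ shows that the right side is $o(1)g(s)$, uniformly in $s$. This range contributes at most $o(1)$.

*The range $s\ge s_0$.* Here $s$ is of order $a$. Put $x=w+\sqrt s\,\pi$. Completing the square gives

$$\mathcal C(s)=\frac1s\int\frac{\varphi(x)-\varphi(w)}{\pi}\,dw,\qquad\frac{dx}{dw}=1+s\pi(1-\pi).$$

Split this integral into four regions.

1. For $z\le-2\log a$, use $\varphi(x)-\varphi(w)\le\sqrt s\,\pi\varphi'(w)+s\pi^2$ and $\pi\le e^z$. The contribution to $\mathcal C(s)$ is at most
$$\frac1{\sqrt s}\,\varphi\Big(\frac{a-2\log a-s/2}{\sqrt s}\Big)+\frac1{a^2\sqrt s}.$$
For every $c\ge0$, the Laplace transform of the heat kernel gives $\int_0^\infty s^{-1/2}\varphi((c-s/2)/\sqrt s)\,ds=2$. This region therefore contributes at most $2+o(1)$ in total.

2. For $-2\log a<z\le-\frac38\log a$, the interval $[w,x]$ lies within $O(a^{1/8})$ of $w_s$. By the mean value theorem, the contribution is at most $(2\log a)/s$ times the supremum of $|\varphi'|$ on that neighborhood. The supremum is $O(e^{-\sqrt a/10})$ when $|w_s|\ge a^{1/4}$. The remaining values of $s$ have measure $O(a^{3/4})$. The total is at most $o(1)$.

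3. For $-\frac38\log a<z\le0$, we have $\frac12a^{-3/8}\le\pi\le\frac12$ and $dw\le2\,dx/(s\pi)$. Dropping $-\varphi(w)$ bounds the contribution by $8a^{3/4}/s^2$. The total is at most $o(1)$.

4. For $z>0$, we have $\frac12<\pi<1$, $x\ge a/\sqrt s$ and $dw\le dx$. The contribution is at most $\{2\bar\Phi(a/\sqrt s)-\bar\Phi(w_s)\}/s$. Substitute $s=2au$. For each fixed $u\in(1,e^\beta]$, we have $w_s\to-\infty$ and $a/\sqrt s\to\infty$. By bounded convergence, the integral of this bound tends to $-\beta$.

Adding the contributions gives $2-\beta+o(1)$, which is negative for large $a$. ∎

### A.9 Proof of Theorem 4(b)

Rescale space by $\delta=(2\varepsilon)^{-1/2}$ and time by $\delta^2$. This leaves $U_1$ unchanged. Now $\Sigma=I_d$, the supports have radius $O(\delta)$, and $f=v^{-3/2}$ with $v=1+2t$. Let $\zeta\ne0$ be the mean of $\widehat Q$ minus that of $\widehat P$ before rescaling.

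Write $X=\xi_0+O(\delta)$ with $\xi_0$ standard Gaussian, and put $\xi=(\xi_0+\sqrt{2t}\,W)/\sqrt v$, which is also standard Gaussian. By (3),

$$U_1=2(k_Q-k_P)^\top\xi+O(\delta^2).$$

As $\delta\to0$, the vector $(k_Q-k_P)/\delta$ stays bounded and tends to $\zeta$. Hence $U_1/\delta\to2\zeta^\top\xi$, with $|U_1|/\delta\le C(1+|\xi|)$. Likewise $\ell_0(X)/\delta\to\zeta^\top\xi_0$, dominated by $C(1+|\xi_0|)$. Therefore

$$\mathbb E_\infty U_1=-\mathbb E_P[e^{\ell_0}-1-\ell_0]=-\tfrac12\delta^2|\zeta|^2+o(\delta^2).$$

Distinct draws share $\xi_0$, so their vectors $\xi$ have cross-covariance $(\mathbb Ev^{-1/2})^2I_d=\frac14I_d$. The average of $m$ copies of $2\zeta^\top\xi$ thus has second moment $(1+3/m)|\zeta|^2$. For the averaged increment $\bar U$, dominated convergence gives

$$\frac{\mathbb E_\infty e^{\lambda\bar U}-1}{\delta^2}\longrightarrow\frac{|\zeta|^2}2\Big\{\Big(1+\frac3m\Big)\lambda^2-\lambda\Big\}.$$

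The limit changes sign at $\lambda=m/(m+3)$. Convexity in $\lambda$ then gives $\rho_m\to1+3/m$. ∎

### A.10 Proofs of Theorem 4(c) and Proposition 1

Take $s=K/(1+2t)\in(0,K]$. Then $\Gamma_s=\sqrt{2/K}\,Y-1$, where $Y$ is the perturbed observation. Its law is $\mathcal N(-1,2/s)$ before the change and $\mathcal N(1,2/s)$ afterward. In particular,

$$\log\mathbb E_\infty e^{\Gamma_s/g}=-\frac1g+\frac1{sg^2}.\tag{8}$$

*Theorem 4(c).* Let $r=\frac12\log\log K$, with $K$ large enough that $r\ge2$. On $(0,r]$, choose $g=(rs)^{-1/2}$. This piece has integral $2$, and (8) is at most $r$. On $(r,K]$, choose $g=1/(s-1)$, so that (8) equals $-(s-1)/s\le-1/2$. The integral in (7) is at most

$$2\sqrt{\log K}-(1-e^{-1/2})\log\frac{K-1}{r-1},$$

which is negative for large $K$. Hence

$$\rho\le2+\log\frac{K-1}{r-1}=\log K-\log\log\log K+2+\log2+o(1).\qquad∎$$

*Proposition 1.* In the variable $s$, the density $f^\star$ becomes $\sqrt{1+2/s}/I$. Its normalizing constant satisfies $K\le I\le K+2\sqrt{2K}\le4K$. Put $x=\lambda I$. Keeping only $s\le1$ and using (8),

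$$M(\lambda)\ge\frac1I\int_0^1\exp\Big(-\frac{x}{\sqrt{1+2/s}}+\frac{x^2}{s+2}\Big)ds\ge\frac{e^{x^2/3-x}}{4K}.$$

Thus $M(\lambda)\le1$ implies $\lambda K\le x\le3+\sqrt{3\log(4K)}$. ∎
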